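# Can Shallow Graph Neural Networks Count Substructures in Planar Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

On general graphs, counting the induced copies of an $m$-node pattern requires the $m$th level of the Weisfeiler-Lehman (WL) hierarchy. On planar graphs a fixed level suffices, because it decides isomorphism, but the number of iterations behind this guarantee grows with the input graph. We ask whether a fixed level can count at a depth that depends on the pattern alone. We prove that $O(\log m)$ iterations of 10-WL perform both subgraph-count and induced-subgraph-count of every attributed $m$-node pattern on planar graphs of any size and any degree. This matches the lower bound of Chen, Chen, Villar and Bruna up to a constant factor. The theorem of Grohe and Kiefer that $O(\log n)$ iterations identify $n$-node planar graphs is the special case in which the pattern is the whole graph. We also prove that on every class with an excluded minor, one fixed level counts all patterns at a depth independent of the input graph. This property does not follow from the ability to decide isomorphism, even at bounded degree.

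## 1 Introduction

The expressive power of graph neural networks (GNNs) is commonly measured against the $k$-WL tests (Xu et al., 2019; Morris et al., 2019; Maron et al., 2019). The level $k$ corresponds to the tensor order of a network, and the number of iterations to its depth. Chen et al. (2020) proposed substructure counting as a concrete measure of this power. They observed that $k$-WL counts patterns of $k$ nodes at initialization, and proved that $T$ iterations cannot count induced paths of $(k+1)2^T$ nodes. Their counterexamples are unions of cycles, so this limit on depth applies even to very simple inputs.

On the space of all graphs, the role of $k$ is now understood. Neuen (2024) characterized the patterns whose subgraph-counts $k$-WL determines. Lanzinger and Barceló (2024) showed that the induced-subgraph-count of an $m$-node pattern needs $k\ge m$, however many iterations are run. Thus, in general, depth cannot replace order.

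Many graphs of interest, including most molecules, are planar. For these, another line of work shows that a fixed level decides isomorphism. In our indexing, 4-WL suffices by Kiefer et al. (2019), and 3-WL by García et al. (2026). Grohe (2017) obtained a fixed level for every class with an excluded minor. Extending Verbitsky (2007), Grohe and Kiefer (2021) proved that some fixed level identifies $n$-node planar graphs in $O(\log n)$ iterations.

These results determine a count by determining the entire graph, so they give no single depth that works for a given pattern on all inputs. Working inside egonets, as in Roy et al. (2023), replaces $n$ by the size of an egonet. That size can be exponential in $m$ at bounded degree, and as large as $n$ otherwise.

In this work, we ask whether the depth bound of Chen et al. has a converse on such graphs: *with $k$ fixed, is a depth depending only on the pattern enough, and is logarithmic depth enough?* Our main contributions are:

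1. We prove that $30\log_2 m+41$ iterations of 10-WL count all patterns of at most $m$ nodes on attributed planar graphs. Hence the optimal depth is $\Theta(\log m)$ for every fixed $k\ge 10$.
2. As an intermediate step, we introduce *robust egonets*. In a planar graph, each node of a robust egonet is singled out by its numbers of short walks to four fixed nodes.
3. We prove that for every excluded minor there is a level $k$ that counts every pattern at a depth independent of the input graph.
4. We give a space of bounded-degree graphs on which 2-WL decides isomorphism, yet no fixed level has this property.

## 2 Framework

### 2.1 Attributed graphs, rooted patterns and counting

Graphs are finite, simple and undirected, and carry node and edge features. Isomorphisms and homomorphisms preserve features. The *neighbors* of a node set $X$ are the nodes outside $X$ adjacent to some node of $X$, and they form the set $N(X)$. Logarithms have base 2.

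The *subgraph-count* and the *induced-subgraph-count* of a pattern $F$ in $G$ are the numbers of subgraphs and of induced subgraphs of $G$ isomorphic to $F$. Following Chen et al. (2020), a test *performs* one of these counts on a space of graphs if it distinguishes any two members on which the count differs.

A *rooted pattern* is a pattern with a tuple of distinct *roots*. Its other nodes are *free*. For a tuple $\bar a$ of nodes of $G$, let $\hom(F;\bar a)$ count the homomorphisms $F\to G$ that send the roots to $\bar a$, and let $\operatorname{inj}(F;\bar a)$ count the injective ones. Primed objects will belong to a second graph $G'$. Two tuples have the same *isomorphism type* if $a_i\mapsto a_i'$ is an isomorphism between the subgraphs they induce.

**Definition 2.1.** We write $\bar a\sim_\mu\bar a'$ if the tuples have the same isomorphism type and $\hom(F;\bar a)=\hom(F;\bar a')$ for all rooted patterns $F$ with at most $\mu$ free nodes.

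This relation passes to subtuples and is unaffected by repeating entries. If $\bar a$ has distinct entries, sorting homomorphisms by the nodes they identify gives

$$\hom(F;\bar a)=\sum_\rho \operatorname{inj}(F/\rho;\bar a), \tag{1}$$

where $\rho$ ranges over the partitions of $V(F)$ with at most one root in each block (Lovász, 1967). Whenever an identification creates a loop or conflicting features, the term is zero and we discard it. Parallel edges with equal features are merged. By Möbius inversion, $\operatorname{inj}(F;\bar a)$ is a linear combination of the numbers $\hom(F/\rho;\bar a)$, with coefficients independent of $G$.

**Observation 1.** If the empty tuples of $G$ and $G'$ are related by $\sim_m$, then both counts agree on $G$ and $G'$ for all patterns of at most $m$ nodes.

Indeed, the numbers $\operatorname{inj}(F)$ then agree. The number of induced embeddings of $F$ is an alternating sum of numbers $\operatorname{inj}(F^+)$, where $F^+$ adds to $F$ edges with features occurring in $G$ or $G'$. Dividing by $|\operatorname{Aut}(F)|$ gives the two counts.

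### 2.2 Finitely many iterations of $k$-WL

We use the same version of $k$-WL as Chen et al. (2020). Each $k$-tuple is first colored by its isomorphism type. An iteration appends to its color, for each position, the multiset of colors obtained by varying the entry in that position. Two graphs are *distinguished* if their multisets of colors differ. We reason with the bijective pebble game of Hella (1996), in the following form.

**Definition 2.2.** Fix $k$, and consider tuples of at most $k$ entries. We write $\bar a\equiv_0\bar a'$ if they have the same isomorphism type. We write $\bar a\equiv_{t+1}\bar a'$ if, in addition, the following holds. For all lists $\bar b,\bar b'$ of fewer than $k$ entries, taken from the same positions of $\bar a$ and $\bar a'$, there is a bijection $\beta:V(G)\to V(G')$ with $(\bar b,v)\equiv_t(\bar b',\beta(v))$ for all $v$.

These are equivalence relations. They pass to subtuples and become finer as $t$ grows.

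**Observation 2.** If $T$ iterations of $k$-WL do not distinguish $G$ and $G'$, then their empty tuples are related by $\equiv_T$.

This holds because, by induction, $k$-tuples with equal colors at iteration $t$ are related by $\equiv_t$. A list of fewer than $k$ entries leaves some position unused, and equality of the multisets for that position supplies $\beta$.

A function of a graph and a tuple is *determined at depth $t$* if it is constant on $\equiv_t$-classes. Any combination of such functions is determined at depth $t$. Taking a sum, maximum or multiset over one entry raises the depth by one. For example, let $w_i(u,v)$ be the number of walks of length $i$ from $u$ to $v$. Since $w_{i+j}(u,v)=\sum_x w_i(u,x)w_j(x,v)$, the function $w_i$ is determined at depth $\lceil\log i\rceil$ for $i\ge1$ and $k\ge3$. For $k\ge5$, the same holds for walks avoiding two further given nodes.

## 3 Planar graphs

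### 3.1 Substructure counting at logarithmic depth

Our main result requires only one of the two graphs to be planar.

**Theorem 3.1.** Let $m\ge2$ and $T\ge30\log m+41$. Suppose that $G$ is planar and that $T$ iterations of 10-WL do not distinguish $G$ from $G'$. Then every pattern of at most $m$ nodes has the same subgraph-count and the same induced-subgraph-count in $G$ and $G'$.

The proof is given in Appendix C. It uses planarity only to exclude a $K_{3,3}$ minor.

The proof of Theorem 3.9 in Chen et al. (2020) shows that $T$ iterations of $k$-WL cannot distinguish two disjoint $m$-cycles from one $2m$-cycle when $m\ge(k+1)2^T$. These graphs are planar and differ in both counts of the $m$-cycle. Hence our bound has the right order.

**Corollary 3.2.** Fix $k\ge10$. The least number of iterations with which $k$-WL performs induced-subgraph-count of all $m$-node patterns on planar graphs is $\Theta(\log m)$. The same holds for subgraph-count.

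Taking the pattern to be $G$ itself recovers the theorem of Grohe and Kiefer (2021), with explicit constants. Moreover, since the depth ignores the size of $G$, planarity is only needed locally. The *egonet* of depth $m$ at a node is the subgraph induced by the nodes within distance $m$ of it.

**Corollary 3.3.** On graphs whose egonets of depth $m$ are planar, $O(\log m)$ iterations of 11-WL perform both counts of all patterns of at most $m$ nodes.

This corollary is proved at the end of Appendix C.

### 3.2 Robust egonets

The isomorphism results above decompose the input into 3-connected components. This is unavailable at bounded depth, where even connectivity cannot be decided. We replace a 3-connected component by the set of nodes that are 3-connected to a fixed location *through short paths*.

**Definition 3.4.** A *3-star* is a tuple $A=(z,a_1,a_2,a_3)$ of distinct nodes with $z$ adjacent to each $a_i$. Let $A_i$ be the set of its entries other than $a_i$, and put

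$$d_A(v)=\max_{i\in\{1,2,3\}}\ \max_{Z\not\ni v,\ |Z|\le2}\ \operatorname{dist}_{G-Z}(v,A_i\setminus Z).$$

The *robust egonet* of depth $\ell$ at $A$ is $\mathcal E_\ell(A)=\{v:d_A(v)\le\ell\}$.

The following lemma, proved in Appendix B, gives every node of a robust egonet an address that is determined at depth $O(\log\ell)$.

**Lemma 3.5.** Let $G$ have no $K_{3,3}$ minor, let $\ell\ge5$, and let $v\in\mathcal E_\ell(A)$. For every other node $\tilde v$ of $G$, there are $a\in A$ and $0\le i\le4\ell^3$ with $w_i(v,a)\ne w_i(\tilde v,a)$.

The lemma is a local counterpart of the use of Tutte's spring embedding by Kiefer et al. (2019). Its proof adapts the sign argument of van der Holst (1995) for the Colin de Verdière invariant, replacing exact zeros by a gap in orders of vanishing.

The intuition behind Theorem 3.1 is then as follows. Either the pattern has a balanced separator of at most three nodes, or it has a central 3-connected part. In the second case, the image of that part lies in a robust egonet, whose nodes can be referred to by address at no cost in $k$. The rest of the pattern falls into smaller pieces, each attached at no more than two nodes, and we recurse on these. The recursion is balanced as in Grohe and Kiefer (2021), but it runs on the pattern. The pieces may collide with one another or re-enter the robust egonet, and Appendix A accounts for both effects.

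## 4 Graphs with an excluded minor

Beyond $K_{3,3}$-minor-free graphs, addresses need not be unique. Nevertheless, the depth can still be made independent of the input.

**Theorem 4.1.** For every $h$ there is a $k$ with the following property. For every $m$ there is a $T$ such that $T$ iterations of $k$-WL perform both counts of all patterns of at most $m$ nodes on attributed $K_h$-minor-free graphs.

The proof, in Appendix D, applies the isomorphism theorem of Grohe (2017) to an auxiliary graph of bounded size. One might expect the conclusion to hold on any space where a fixed level decides isomorphism. In Appendix E we show that it does not.

**Theorem 4.2.** There is a space of attributed graphs of maximum degree 4 on which 2-WL distinguishes all non-isomorphic pairs, but on which, for every $k$, some pattern cannot be subgraph-counted by any fixed number of iterations of $k$-WL.

## 5 Conclusions

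We have shown that on planar graphs depth can replace order at an exponential rate: $T$ iterations of a fixed level of WL count all patterns of size $2^{\Omega(T)}$, and this is optimal. On graphs with an excluded minor, a fixed level still counts every pattern at a depth independent of the input.

Our results concern distinguishing power. They do not bound the width or precision of a network realizing the counts, and they say nothing about training. We have not optimized the level 10. Level 3 is necessary by Chen et al. (2020), and we do not know whether it suffices. The proof of Theorem 4.1 gives no explicit bound on $T$, and we leave open whether $O(\log m)$ is achievable there.

## A Counting around a matched set of nodes

Both positive theorems rest on the following lemma, which holds for arbitrary graphs. Its setting is:

- a pattern $F$ with at most $p$ nodes, sets $R,Q\subseteq V(F)$, and an integer $s$;
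- injective maps $\alpha:R\cup Q\to V(G)$ and $\alpha':R\cup Q\to V(G')$;
- chains $U_0\subseteq\dots\subseteq U_M=U$ in $G$ and $U'_0\subseteq\dots\subseteq U'_M=U'$ in $G'$, where $M=2p+1$;
- an isomorphism $\pi:G[U]\to G'[U']$ with $\pi(U_j)=U'_j$ for all $j$.

A *flap* is a set $X\subseteq V(F)\setminus Q$ with $|N(X)|\le s$. For $j<M$, a set $K\subseteq U_j$ is *$j$-blocked* if no connected set of at most $p$ nodes in $G-U_{j+1}$ has all of $K$ among its neighbors, and the same holds for $\pi(K)$ in $G'$.

**Lemma A.1.** Assume the following.

- **(C1)** $\alpha(Q)\subseteq U_0$. For $x\in R\cup Q$, we have $\alpha(x)\in U$ if and only if $\alpha'(x)\in U'$, and then $\pi(\alpha(x))=\alpha'(x)$.
- **(C2)** If $j<M$ and $K\subseteq U_j$ is not $j$-blocked, then $|K|\le s$, and every flap $X$ satisfies
$$(K,\alpha(X\cap R))\sim_{|X\setminus R|}(\pi(K),\alpha'(X\cap R)).$$

Then $\alpha$ and $\alpha'$ extend to equally many injective homomorphisms of $F$.

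*Proof.* Identify $U$ with $U'$ through $\pi$. A *piece* $C$ is an attributed graph together with attributed edges from its nodes to nodes of $U$. The ends of these edges in $U$ form the set $K(C)$, and are not counted as nodes of $C$. Some nodes of $C$ may carry a *mark* from $R\cup Q$, with each mark used at most once.

Let $\hom(C)$ count the maps $V(C)\to V(G)$ that respect all features and edges, including the edges to $U$, and send a node marked $x$ to $\alpha(x)$. Let $\hom_j(C)$ count those whose image avoids $U_j$, and let $\operatorname{inj}_j(C)$ count the injective ones among these. Primes denote the same counts in $G'$.

A partial map $\psi$ from $V(C)$ to $U$ is *admissible* if it meets all requirements that involve only its domain and $U$. By (C1), and since $\pi$ is an isomorphism, this means the same in both graphs. The piece $C_\psi$ is obtained by deleting each node $y$ in the domain and redirecting its edges with surviving nodes to $\psi(y)$. Sorting maps by the part that lands in $U_j$ gives, in both graphs,

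$$\hom(C)=\hom_j(C)+\sum_{\psi\neq\emptyset}\hom_j(C_\psi), \tag{2}$$

where $\psi$ ranges over the nonempty admissible partial maps into $U_j$.

Call $C$ *small* if, for some flap $X$, its marks lie in $X\cap R$ and it has at most $|X\setminus R|$ unmarked nodes. A small piece has at most $p$ nodes. Its components and the pieces $C_\psi$ are again small.

*Claim.* If $C$ is small and has $i$ nodes, $K(C)\subseteq U_j$, and $i+j\le M$, then $\hom(C)=\hom'(C)$ and $\hom_j(C)=\hom'_j(C)$.

We use induction on $i$, the case $i=0$ being trivial. Apply (2) at levels $j$ and $j+1$. The inductive hypothesis covers every term with $\psi\ne\emptyset$, so

$$\hom(C)-\hom'(C)=\hom_j(C)-\hom'_j(C)=\hom_{j+1}(C)-\hom'_{j+1}(C).$$

It suffices to show that one of these differences vanishes.

- If $C$ is disconnected, $\hom(C)$ is a product over its components. The first difference vanishes by induction.
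- If $C$ is connected and $K(C)$ is $j$-blocked, both terms of the third difference are zero.
- Otherwise, view $\hom(C)$ as a rooted homomorphism count whose roots are $K(C)$ and the marked nodes. The first difference vanishes by (C2).

This proves the claim.

Now view $F$ as a piece with no edges to $U$, in which each $x\in R\cup Q$ carries the mark $x$. An injective homomorphism extending $\alpha$ misses at least one of the $p+1$ layers $U_{j+1}\setminus U_j$ with $0\le j\le p$. Sort these homomorphisms by the least such $j$ and by the part $\psi$ that lands in $U_j$. Their number is

$$\sum_{j=0}^{p}\sum_\psi\operatorname{inj}_{j+1}(F_\psi).$$

Here $\psi$ ranges over the injective admissible partial maps into $U_j$ whose domain contains $Q$ and whose image meets $U_{i+1}\setminus U_i$ for all $i<j$. The index set is the same for $G'$, so we compare the sums term by term.

By Möbius inversion as in (1), $\operatorname{inj}_{j+1}(F_\psi)$ is a fixed linear combination of the numbers $\hom_{j+1}(F_\psi/\rho)$. Each of these is a product of factors $\hom_{j+1}(D)$ over the components $D$ of $F_\psi/\rho$. Such a $D$ is a quotient of a union $X$ of components of $F-\operatorname{dom}\psi$, and $K(D)=\psi(N(X))\subseteq U_j$.

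If $K(D)$ is $j$-blocked, the factor is zero in both graphs. Otherwise $|N(X)|=|K(D)|\le s$, because $\psi$ is injective. Then $X$ is a flap and $D$ is small. Since $|V(D)|+j+1\le M$, the claim at level $j+1$ shows that the factors agree. ∎

## B Proof of Lemma 3.5 (short walks identify the nodes of a robust egonet)

*Proof.* Put $L=4\ell^3$, and suppose that $w_i(v,a)=w_i(\tilde v,a)$ for all $a\in A$ and $i\le L$.

**Step 1: a small witness of connectivity.** For each $i\in\{1,2,3\}$, choose paths of length at most $\ell$ from $v$ to $A_i$ as follows. Choose one path $P$. For each node $y\ne v$ of $P$, choose a path $P_y$ avoiding $y$. For each node $x\ne v$ of $P_y$, choose a path avoiding both $x$ and $y$. Any set of at most two nodes other than $v$ is avoided by one of these paths.

Let $S$ consist of $A$ and the nodes of all chosen paths, and let $H=G[S]$. Then $|S|\le5+3(\ell+\ell^2+\ell^3)\le L$, and for each $i$,

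$$\text{no set of at most two nodes other than }v\text{ meets all paths from }v\text{ to }A_i\text{ in }H. \tag{3}$$

**Step 2: two connected sign classes.** For $u\in V(G)$ let $\delta_i(u)=w_i(v,u)-w_i(\tilde v,u)$. Then

$$\delta_{i+1}(u)=\sum_{x\in N(u)}\delta_i(x). \tag{4}$$

Let $\nu(u)$ be the least $i$ with $\delta_i(u)\ne0$, or $\infty$ if there is none. It is zero exactly at $v$ and $\tilde v$, and it exceeds $L$ on $A$. Since $|S|\le L$ and $\nu(v)=0$, some $j\in\{1,\dots,L\}$ is not a value of $\nu$ on $S$. Define

$$P^\pm=\{u\in V(G):\nu(u)<j,\ \pm\delta_{\nu(u)}(u)>0\}.$$

Take $u\in P^+\setminus\{v\}$, and let $i$ be the least value of $\nu$ on $N(u)$. By (4), $i<\nu(u)$, and hence $\delta_{i+1}(u)\ge0$. The sum in (4) has a nonzero term, so it has a positive term. Thus $u$ has a neighbor in $P^+$ with smaller $\nu$. It follows that $P^+$ is connected and contains $v$. Likewise, $P^-$ is connected and contains $\tilde v$.

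Let $W=S\setminus(P^+\cup P^-)$, which contains $A$. Let $Y$ be the set of nodes of $W$ with a neighbor in $P^+\cup P^-$. For $y\in Y$, the choice of $j$ gives $\nu(y)>j$, while the least value $i$ of $\nu$ on $N(y)$ is below $j$. So $\delta_{i+1}(y)=0$, and the sum in (4) has terms of both signs. Therefore every node of $Y$ has neighbors in both $P^+$ and $P^-$. Consequently,

$$\text{a connected set }X\subseteq W\text{ has at most two neighbors in }Y, \tag{5}$$

since three such neighbors would form a $K_{3,3}$ minor with $P^+$, $P^-$ and $X$.

**Step 3: a separator.** Let $X$ be the component of $z$ in $H[(W\setminus Y)\cup\{z\}]$, and let $Y_0$ be the set of its neighbors in $Y$. Then $|Y_0|\le2$ by (5), and $A\subseteq X\cup Y_0$. Note that $v\notin W$.

*Case 1: $z\notin Y$.* All neighbors of $X$ in $H$ lie in $Y_0$. So $Y_0$ meets every path from $v$ to $A$ in $H$, contradicting (3).

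*Case 2: $z\in Y$.* If $a_i\in Y_0$, put $Z_i=\{z,a_i\}$. Otherwise, let $Z_i$ be the set of neighbors in $H$ of the component of $a_i$ in $H[W\setminus Y]$. That component lies in $X$. By (5), in either case $Z_i$ consists of $z$ and at most one node of $Y_0$. It meets every path from $v$ to $a_i$ in $H$.

Since $|Y_0|\le2$, there are $i\ne i'$ with $|Z_i\cup Z_{i'}|\le2$. This union meets every path from $v$ to $\{z,a_i,a_{i'}\}$ in $H$, contradicting (3). ∎

## C Proof of Theorem 3.1 (logarithmic depth suffices on planar graphs)

We first record two properties of robust egonets that hold in every graph.

**Lemma C.1.** A connected set $X$ of at most $p$ nodes that is disjoint from $\mathcal E_{\ell+p}(A)$ has at most two neighbors in $\mathcal E_\ell(A)$.

*Proof.* Suppose it has three, $u_1,u_2,u_3$. Attach them as leaves to a spanning tree of $X$. Their median $v\in X$ has paths of length at most $p$ to the $u_i$ that share only $v$. A set $Z\not\ni v$ of at most two nodes misses one of these paths entirely. Hence $d_A(v)\le p+\ell$, a contradiction. ∎

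**Lemma C.2.** Suppose a graph contains a subdivision of a 3-connected graph, and the subdivision has at most $p$ nodes. For each branch node $z$, there is a 3-star $A$ centered at $z$ such that $\mathcal E_p(A)$ contains all branch nodes.

*Proof.* Let $a_1,a_2,a_3$ be the nodes following $z$ on three of its subdivided edges. Fix a branch node $v$, an index $i$, and a set $Z\not\ni v$ with $|Z|\le2$. The branch nodes outside $Z$ remain connected in the subdivision after $Z$ is deleted.

If $z\notin Z$, then $v$ reaches $z$. If $z\in Z$, one of the two subdivided edges through the nodes $a_{i'}$ with $i'\ne i$ contains no other node of $Z$. Then $v$ reaches the far end of that edge, and hence $a_{i'}$. In both cases there is a path inside the subdivision, which has length less than $p$. ∎

Next we locate the center of a pattern. We use Tutte's decomposition in the form given by Grohe and Kiefer (2021, Lemma 10 and the preceding discussion), applied to each component: *every graph has a tree decomposition in which adjacent bags share at most two nodes, and each bag of more than three nodes is the set of branch nodes of a subgraph that is a subdivision of a 3-connected graph.*

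**Lemma C.3.** Let some subsets of $V(F)$ be called *light*, so that subsets of light sets are light and at least one of any two disjoint sets is light. Then there is a set $Q$ of at most three nodes satisfying one of the following.

- **(a)** Every component of $F-Q$ is light and has at most two neighbors.
- **(b)** $Q$ consists of three branch nodes of a subdivision of a 3-connected graph in $F$, and every $X\subseteq V(F)\setminus Q$ with $|N(X)|\le2$ is light.

*Proof.* Each edge of the decomposition tree splits the nodes not shared by its two bags into two disjoint sides. Direct the edge toward a side that is not light, if there is one. Some bag $B$ has no outgoing edge. Every component of $F-B$ is then light and has at most two neighbors. If $|B|\le3$, we have (a).

Otherwise, let $Q$ be any three nodes of $B$. Suppose that (b) fails for a set $X$, and put $Z=N(X)$. The set $B\setminus Z$ lies in one component of $F-Z$. That component contains a node of $Q$, so it is disjoint from $X$. Hence $X\cap B=\emptyset$, and each component of $F-Z$ inside $X$ lies in a component of $F-B$ and is light. The other components of $F-Z$ are disjoint from $X$, which is not light, so they are light too. Thus $Z$ satisfies (a). ∎

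Now fix $k=10$, a planar graph $G$ and a graph $G'$. Put

$$p=m+4,\qquad \ell=(2p+2)p,\qquad t_0=\lceil\log(4\ell^3)\rceil .$$

Let $\mathsf P(r,\mu,t)$ be the statement that $\equiv_t$ implies $\sim_\mu$ for tuples of at most $r$ entries from $G$ and $G'$.

**Lemma C.4.** Let $r\in\{2,3,4\}$, $\mu\le m$ and $t\ge t_0$. Assume $\mathsf P(4,\mu/2,t)$, and if $r\ge3$ assume also $\mathsf P(r-1,\mu,t)$. Then $\mathsf P(r,\mu,t+8)$ holds.

*Proof.* Let $\bar a\equiv_{t+8}\bar a'$ have at most $r$ entries, which we may take to be distinct. Let $F$ have root set $R$ and at most $\mu$ free nodes. We use induction on the number of free nodes. Proper quotients in (1) have fewer free nodes, so their $\hom$ and $\operatorname{inj}$ counts agree. It therefore suffices to show that *either* $\hom(F;\bar a)=\hom(F;\bar a')$ *or* $\operatorname{inj}(F;\bar a)=\operatorname{inj}(F;\bar a')$.

Call $X\subseteq V(F)$ light if

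- it has at most two roots and at most $\mu/2$ free nodes, or
- it has at most $r-3$ roots.

Consider two disjoint sets. If one has at least three roots, the other has at most $r-3$. Otherwise both have at most two roots, and one has at most $\mu/2$ free nodes. So Lemma C.3 applies and gives a set $Q$.

Add the images of $Q\setminus R$ one at a time. Definition 2.2 gives a bijection $\alpha\mapsto\alpha'$ between the maps on $R\cup Q$ that extend $\bar a$ and those that extend $\bar a'$, with $\alpha\equiv_{t+5}\alpha'$. For a light set $X$ and tuples $K,K'$ of at most two entries, the assumptions of the lemma give

$$(K,\alpha(X\cap R))\equiv_t(K',\alpha'(X\cap R))\ \Longrightarrow\ (K,\alpha(X\cap R))\sim_{|X\setminus R|}(K',\alpha'(X\cap R)). \tag{6}$$

**Case (a).** The number of homomorphisms extending $\alpha$ is zero unless $\alpha$ is a homomorphism on $F[Q]$, and this condition holds for $\alpha$ exactly when it holds for $\alpha'$. When it holds, the number is a product over the components $X$ of $F-Q$. The factor for $X$ is the count of $F[X\cup N(X)]$ rooted at $N(X)\cup(X\cap R)$. These factors agree by (6). Summing over $\alpha$ shows that the $\hom$ counts agree.

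**Case (b).** We show that each pair $\alpha,\alpha'$ has equally many injective extensions. We may assume that at least one of them has such an extension, so both maps are injective.

Fix $z\in Q$. In a graph where an extension exists, Lemma C.2 gives a 3-star, centered at the image of $z$, whose robust egonet of depth $p$ contains the image of $Q$. Add its three leaves to the tuple. We obtain 3-stars $A$ in $G$ and $A'$ in $G'$ with

$$(\alpha,A)\equiv_{t+2}(\alpha',A').$$

Listing the center only once, these tuples have at most $4+3+3=10$ entries.

For $0\le j\le2p+1$, put $U_j=\mathcal E_{(j+1)p}(A)$ and $U'_j=\mathcal E_{(j+1)p}(A')$, so that $U=\mathcal E_\ell(A)$. In either graph, define the *address* of $v$ to be

$$\Big(\min\{d_A(v),\ell+1\},\ \big(w_i(v,a)\big)_{a\in A,\ i\le4\ell^3}\Big).$$

As a function of $(A,v)$, its first part is determined at depth $\lceil\log\ell\rceil+2\le t_0$, by maximizing over the two deleted nodes. Its second part is determined at depth $t_0$.

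Since $A\equiv_{t+2}A'$, there is an address-preserving bijection $V(G)\to V(G')$. By Lemma 3.5, the address of a node of $U$ occurs exactly once in $G$, and hence exactly once in $G'$. So all address-preserving bijections restrict to the same map $\pi$ on $U$, and $\pi(U_j)=U'_j$. Condition (C1) holds because $\alpha(x)$ and $\alpha'(x)$ have equal addresses.

Let $K$ consist of at most two nodes of $U$. Add them one at a time to $(A,\bar a)$, which has at most eight entries. The bijections of Definition 2.2 preserve addresses, since $t\ge t_0$. Therefore

$$(A,\bar a,K)\equiv_t(A',\bar a',\pi(K)). \tag{7}$$

In particular, $\pi$ is an isomorphism $G[U]\to G'[U']$.

Finally, take $s=2$. By Lemma C.1, every subset of $U_j$ with at least three nodes is $j$-blocked. By (b), every flap is light. So (6) and (7) give (C2), and Lemma A.1 applies. Summing over $\alpha$ shows that the $\operatorname{inj}$ counts agree. ∎

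*Proof of Theorem 3.1.* The statement $\mathsf P(4,\mu,t_0)$ is trivial for $\mu<1$. Applying Lemma C.4 with $r=2,3,4$ in turn leads from $\mathsf P(4,\mu/2,t)$ to $\mathsf P(4,\mu,t+24)$. Hence $\mathsf P(4,m,t_1)$ holds with

$$t_1=t_0+24(\lfloor\log m\rfloor+1).$$

For $m\ge2$ we have $\ell\le21m^2$. Thus $t_0\le6\log m+17$ and $t_1\le30\log m+41$. Observations 1 and 2 finish the proof. ∎

*Proof of Corollary 3.3.* Suppose that $t_1+\lceil\log m\rceil+1$ iterations of 11-WL do not distinguish the graphs. Then there is a bijection $v\mapsto v'$ with $v\equiv_{t_1+\lceil\log m\rceil}v'$. Keep $v$ and $v'$ as one entry of every tuple. The bijections in the next $t_1$ steps preserve being within distance $m$ of that entry, so they restrict to the two egonets.

Thus $v\equiv_{t_1}v'$ inside the egonets, with $k=10$, and so $v\sim_m v'$ there. A homomorphism from a connected pattern of at most $m$ nodes that sends a chosen root to $v$ stays inside the egonet. Summing over $v$, the homomorphism counts of all such patterns agree. Those of disconnected patterns are products of these, and Observation 1 applies. ∎

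## D Proof of Theorem 4.1 (depth independent of the graph under an excluded minor)

We may assume $h\ge3$, and we put $s=h-1$. By Grohe (2017), *there is a $k_0\ge2$ such that $k_0$-WL, run until it stabilizes, distinguishes any two non-isomorphic $K_{h+1}$-minor-free graphs.* This includes node-colored graphs, since colors can be encoded by numbers of pendant leaves. Let $k=h+sk_0$.

*Proof.* We show by induction on $\mu$ that there is a $\tau_\mu$ such that $\equiv_{\tau_\mu}$ implies $\sim_\mu$ for tuples of at most $s$ entries in any two $K_h$-minor-free graphs. The theorem then follows from Observations 1 and 2. We can take $\tau_0=0$.

Suppose that $\tau_{\mu-1}$ exists but $\tau_\mu$ does not. Then for each $q\ge\tau_{\mu-1}$ there are graphs $G,G'$, tuples $\bar a\equiv_{q+1}\bar a'$ with distinct entries, and a pattern $F$ with $\mu$ free nodes whose $\hom$ counts differ. By (1) and the inductive hypothesis, its $\operatorname{inj}$ counts differ too.

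Let $Q$ consist of the roots and one free node, so that $|Q|\le h$. Summing over the image of that node, we find injective maps $\alpha\equiv_q\alpha'$ on $Q$ with different numbers of injective extensions. All these objects depend on $q$, and *bounded* will mean bounded independently of $q$. For large $q$ we will contradict Lemma A.1, with $R=\emptyset$ and $p=\mu+s$.

**Step 1: canonical hitting sets.** A *link* between distinct nodes $u,v$ is a walk from $u$ to $v$ with between $1$ and $p$ inner nodes, none equal to $u$ or $v$. Let $\kappa(u,v)$ be the least size of a set that contains an inner node of every link.

For an integer $b\ge1$, start with $D=\emptyset$ and repeat the following $b$ times. Let $\Lambda$ be the number of links avoiding $D$. If $\Lambda>0$, add to $D$ every node that occurs at least $\Lambda/b$ times as an inner node of these links. Call the result $D^b(u,v)$.

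Each step adds at most $pb$ nodes. If $\kappa(u,v)\le b$, each step with $\Lambda>0$ adds a new node of a fixed minimum hitting set. In that case no link avoids $D^b(u,v)$.

The number of walks of a given length from $x$ to $y$ with inner nodes outside $D\cup\{u,v\}$ is a function of $(u,v,x,y)$, computed by repeated summation over a fifth node. By induction on the steps, membership in $D^b(u,v)$ and the existence of a link avoiding it are determined at a depth depending only on $p$ and $b$.

**Step 2: the chains.** The construction is in the spirit of the closure lemma of Drange et al. (2016). Put $U_0=\alpha(Q)$ and $U'_0=\alpha'(Q)$, and suppose that $U_j$ and $U'_j$ have bounded size. List their nodes in any order. Pass to a subsequence of $q$ along which their sizes are constant and each value of $\kappa$ on a pair from $U_j$ or from $U'_j$ is either constant or tends to infinity. Let $b_j\ge1$ bound the constant values, and put

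$$U_{j+1}=U_j\cup\bigcup_{u\ne v\in U_j}D^{b_j}(u,v).$$

Define $U'_{j+1}$ in the same way. After $M$ steps we have sets $U$ and $U'$ of bounded size.

Call a pair $u,v$ *thick* if, for some $j<M$, both nodes lie in $U_j$ and some link avoids $D^{b_j}(u,v)$. Then $\kappa(u,v)>b_j$, so this is one of the values that tend to infinity. Let $H$ be the graph on $U$ whose edges are the edges of $G[U]$ and the thick pairs. Define $H'$ likewise.

For large $q$, every thick pair has $\kappa>|U|+p|U|^2$. We can then greedily choose links for all thick pairs whose interiors avoid $U$ and one another. So $H$ is a minor of $G$, and similarly $H'$ is a minor of $G'$. In particular, their cliques have at most $s$ nodes. The construction also gives:

$$\text{if }K\subseteq U_j\cap N(X)\text{ for a connected }X\subseteq V(G)\setminus U_{j+1}\text{ with }|X|\le p,\text{ then }K\text{ is a clique of }H. \tag{8}$$

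The same holds in $G'$. Since $k\ge h+3$, there is a bounded $t\ge\tau_{\mu-1}$ such that membership in each $U_j$ and adjacency in $H$ are determined at depth $t$ from $\alpha$ and the nodes concerned.

**Step 3: matching the chains.** Extend $H$ to a node-colored graph $\hat H$ as follows. Color each $u\in U$ by the $\equiv_t$-class of $(\alpha,u)$. For each tuple $\bar u=(u_1,\dots,u_i)$ listing a nonempty clique of $H$, add new nodes $(\bar u,0),\dots,(\bar u,i)$. For $e\ge1$, join $(\bar u,e)$ to $(\bar u,0)$ and to $u_e$. Color $(\bar u,e)$ by $e$ together with the $\equiv_t$-class of $(\alpha,\bar u)$. Define $\hat H'$ likewise.

Each addition glues a subdivision of $K_{i+1}$, with $i+1\le h$, along a clique. Hence $\hat H$ and $\hat H'$ have no $K_{h+1}$ minor. They also have bounded size.

Encode each node of $\hat H$ by a tag, recording its kind and the numbers $i$ and $e$, together with an $s$-tuple of nodes of $G$ padded by repeating the last entry. Being a node, color, equality and adjacency are all determined at depth $t$ from $\alpha$ and the encoding tuples. Taking a multiset over the nodes of $\hat H$ raises the depth by $s$.

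By induction, the $k_0$-WL color of a tuple in $\hat H$ after $c$ iterations is therefore determined at depth $t+sc$, using at most $h+sk_0=k$ entries. The multiset of all these colors is determined from $\alpha$ at depth $t+sc+sk_0$. On graphs of bounded size, $k_0$-WL stabilizes after a bounded number of iterations. So for large $q$ it does not distinguish $\hat H$ from $\hat H'$, and Grohe's theorem gives an isomorphism between them.

Let $\pi:U\to U'$ be its restriction. The colors ensure that $\pi(U_j)=U'_j$, that (C1) holds, and that $K\equiv_t\pi(K)$ for every clique $K$ of $H$. Nodes and edges of $G[U]$ and of $G'[U']$ are cliques, so $\pi$ is an isomorphism of these attributed graphs.

If $K\subseteq U_j$ is not $j$-blocked, then by (8) either $K$ or $\pi(K)$ is a clique, and hence both are. Thus $|K|\le s$ and $K\sim_{\mu-1}\pi(K)$. Flaps have at most $\mu-1$ nodes, so (C2) holds. Lemma A.1 now contradicts the choice of $\alpha$ and $\alpha'$. ∎

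## E Proof of Theorem 4.2 (deciding isomorphism is not enough)

*Proof.* Consider the graphs obtained from a 3-regular node-colored graph by attaching a pendant path to each node, with pairwise distinct positive lengths. All new nodes receive one new color. Color refinement eventually detects the length of each path and the position of each node on it, so it gives all nodes different colors. Hence 2-WL distinguishes any two non-isomorphic graphs in this space.

Fix $k\ge2$. By Cai et al. (1992), there are non-isomorphic 3-regular node-colored graphs $X$ and $X'$, both with $n$ nodes, that $k$-WL does not distinguish. Form $G$ and $G'$ by attaching a path of length $\lambda+2i$ to the $i$th node of each. A 3-regular subgraph cannot use the pendant paths. So the pattern $X$, which does not depend on $\lambda$, occurs in $G$ but not in $G'$.

Form $\bar G$ and $\bar G'$ in the same way, but with all lengths equal to $\lambda+n+1$. The bijections of Definition 2.2 for $X$ and $X'$ extend along the paths, so $k$-WL does not distinguish $\bar G$ from $\bar G'$.

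The total path length is the same in $G$ and $\bar G$. Hence, for any $r$ and all sufficiently large $\lambda$, there is a bijection between their nodes that preserves the rooted egonets of depth $r$. By Hanf locality for counting logic (Nurmonen, 1996), for every $q$ there is an $r$ such that graphs with such a bijection satisfy the same first-order sentences with counting of quantifier rank $q$. Rank $T+k$ suffices to describe the outcome of $T$ iterations of $k$-WL.

Thus, for every $T$ and all large $\lambda$, these iterations distinguish neither $G$ from $\bar G$ nor $G'$ from $\bar G'$. They therefore do not distinguish $G$ from $G'$. ∎
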